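# On the Extension Complexity of Non-negative Integer Programs of Bounded Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a non-negative integer matrix with $n$ non-zero columns whose column-matroid has branch-width at most $k$, and let $b$ have entries in $\{0,\dots,d\}$. We show that, for $k\ge 2$ and $n$ at least a fixed polynomial in $k$ and $d$, the worst-case extension complexity of the integer hull of $(Ax=b,\ x\ge 0)$ is $n\binom{d+2}{2}^k$, up to a factor polynomial in $k$ and $d$. The same estimate holds for the number of maximizations in a max-plus dynamic program. Thus the base $(d+1)^2$ in the algorithm of Cunningham and Geelen can be lowered to $\binom{d+2}{2}$ and, in these two models, no further.

## 1 Introduction

Let $d$ be a positive integer. A *$d$-system* is a pair $(A,b)$, where $A\in\mathbf Z^{m\times n}$ is non-negative and has no zero column, and $b\in\{0,\dots,d\}^m$. Its *branch-width* is that of the column-matroid $M(A)$. Each $c\in\mathbf Z^n$ gives an integer program:

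(IP) Maximize $c^\top x$ over the non-negative integer solutions of $Ax=b$.

Cunningham and Geelen [6] solved this problem by dynamic programming.

**Theorem 1 (Cunningham and Geelen).** *For fixed $k$, given a $d$-system and a branch-decomposition of width $k$, one can solve (IP) in $O((d+1)^{2k}mn+m^2n)$ time.*

Their tables have at most $(d+1)^k$ entries, and the exponent doubles because two tables are merged by trying all pairs. Is the doubling necessary? Assuming the Strong Exponential Time Hypothesis, Fomin, Panolan, Ramanujan, and Saurabh [9] ruled out a running time of $f(k)(d+1)^{(1-\epsilon)k}(mn)^{O(1)}$. That bound is tight for path-width, but for branch-width they left the gap between $k$ and $2k$ open.

We close the gap, without any complexity assumption, for linear programs and for max-plus dynamic programs. Let $P(A,b)$ be the convex hull of the non-negative integer solutions of $Ax=b$, and let $\operatorname{xc}$ denote extension complexity; definitions are in Section 2. Throughout the paper,
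$$q=\binom{d+2}{2}.$$
Our main result is a lower bound, attained by explicit systems.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $k\ge2$, $d\ge1$, and $n\ge(kd)^C$, there is a $d$-system $(A,b)$ with $n$ variables, at most $n$ equations, entries at most $d$, and branch-width at most $k$, such that*
$$\operatorname{xc}(P(A,b))\ \ge\ \frac{n\,q^k}{(kd)^C}.$$

A more careful merging step gives a matching upper bound.

**Theorem 3.** *If $(A,b)$ is a $d$-system with $n\ge3$ variables and branch-width at most $k$, then $\operatorname{xc}(P(A,b))\le nq^{k-1}$. Given a branch-decomposition of width at most $k$, one can solve (IP) in time $q^{k-1}$ times a fixed polynomial in the input length.*

For set partitioning, where $d=1$, the term $4^k$ of Theorem 1 therefore becomes $3^k$, and formulations of size $(3-\epsilon)^kn^{O(1)}$ do not exist in general. On the other hand, fixing a large $k$ and letting $d$ grow excludes formulations of size $f(k)\,d^{(2-\epsilon)k}n^{O(1)}$, for every function $f$ and every $\epsilon>0$.

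A *max-plus program* for $(A,b)$ is a finite sequence of functions of $c\in\mathbf R^n$. Each is a linear function, the sum of two earlier functions, or the maximum of two earlier functions, and the last is $\max(c^\top x:x\in P(A,b))$. The program may depend arbitrarily on $(A,b)$. The algorithms of Theorems 1 and 3 compute the optimal value in this way.

**Theorem 4.** *Every feasible $d$-system with $n\ge 3$ variables and branch-width at most $k$ has a max-plus program with at most $nq^{k-1}$ maximizations. The systems of Theorem 2 need at least $nq^k/(2(kd)^C)$ maximizations.*

In Section 6 we also show that the correct base for path-width is $d+1$. We claim no lower bound for unrestricted algorithms, or for deciding feasibility. Algebraic methods can beat max-plus programs on related problems; see Alman and Vassilevska Williams [2].

Lower bounds on extension complexity in terms of tree-width were proved by Faenza, Muñoz, and Pokutta [7] and by Aboulker et al. [1]. Those bounds lose a constant factor in the exponent, which is the quantity at issue here. Closest to our method is the work of Kwan, Sauermann, and Zhao [12], who found polytopes with at most $v$ vertices, dimension $v^{o(1)}$, and extension complexity $v^{1-o(1)}$. We need a polytope of this kind whose vertices correspond to *pairs* of table entries, although each coordinate sees only one branch of the decomposition. We can also afford only a polynomial loss.

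Our argument does not apply to semidefinite formulations.

*Problem 1.* Is there an $\epsilon>0$ such that $P(A,b)$ has a semidefinite extended formulation of size $f(k)\,d^{(2-\epsilon)k}n^{O(1)}$ for every $d$-system of branch-width $k$?

## 2 Branch-Width and Extended Formulations

We use the conventions of [6]. Let $E$ index the columns of $A$. For $X\subseteq E$, write $A|X$ for the corresponding submatrix, and let $S(A,X)$ be the intersection of the column-spaces of $A|X$ and $A|(E-X)$. Equivalently,
$$S(A,X)=\{(A|X)(z|X):Az=0\}.$$
The connectivity of $X$ in $M(A)$ is
$$\lambda(X)=\dim S(A,X)+1=\operatorname{rank}(A|X)+\operatorname{rank}(A|(E-X))-\operatorname{rank}A+1.$$

A *branch-decomposition* is a tree with leaf-set $E$ in which every other vertex has degree three. Each edge splits $E$ into two sets $X$ and $E-X$. The *width* of the tree is the largest of the resulting numbers $\lambda(X)$, and the *branch-width* is the least width of such a tree. The *path-width* is the least $k$ for which $E$ can be ordered so that $\lambda(X)\le k$ for every initial segment $X$.

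The rank formula gives two facts, each valid for both parameters. Appending a column increases the parameter by at most one. For a block-diagonal matrix, the parameter is at most its largest value on a block.

### Slack Matrices

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its *size* is the number of inequalities, and $\operatorname{xc}(P)$ is the least possible size.

A *slack matrix* of $P$ is a finite matrix $(f_i(x_j))$, where each $x_j$ is a point of $P$ and each $f_i$ is an affine function that is non-negative on $P$. The *non-negative rank* $\operatorname{rank}_+K$ of a non-negative matrix $K$ is the least number of non-negative rank-one matrices with sum $K$. We use the following result from [15]; see also [8].

**Theorem 5 (Yannakakis).** *Let $P$ be a polytope of positive dimension. Every slack matrix $K$ of $P$ satisfies $\operatorname{rank}_+K\le\operatorname{xc}(P)$. Equality holds when the rows and columns of $K$ correspond to the facets and vertices of $P$.*

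## 3 The Upper Bound

This section proves Theorem 3. Lemma 1 of [6] counts the vectors that can cross one edge of a branch-decomposition. We treat the three edges at a vertex together. The argument is a linear-algebraic form of the observation that a vertex of a graph lying in one of three such separators lies in at least two; see Robertson and Seymour [14].

**Lemma 1.** *Let $b\in\{0,\dots,d\}^m$, and let $F_1,F_2,F_3$ be rational affine subspaces of $\mathbf R^m$, each of dimension at most $h$. At most $q^h$ triples $(y_1,y_2,y_3)\in F_1\times F_2\times F_3$ of non-negative integer vectors have sum $b$. They can be listed in time $q^h$ times a polynomial in the input length.*

*Proof.* Let $V$ be the affine space of all real triples in $F_1\times F_2\times F_3$ with sum $b$; we may assume that $V\neq\emptyset$. For a non-empty affine subspace $W$ of $V$, let $\nu(W)$ be the sum of the dimensions of its three projections. Thus $\nu(V)\le3h$.

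We grow a search tree from $V$, in which empty sets and single points are leaves. At any other node $W$, choose $j$ so that the $j$th entries of $y_1,y_2,y_3$ are not all constant on $W$. Their sum is $b_j$, so at least two of them vary.

If all three vary, we branch on the at most $q$ ways to write $b_j$ as an ordered sum of three non-negative integers. Here $\nu(W)\ge3$, and each non-empty child $W'$ has $\nu(W')\le\nu(W)-3$.

If exactly two vary, we branch on the value, in $\{0,\dots,d\}$, of one of them. This fixes the other. Here $\nu(W)\ge2$, and each non-empty child has $\nu(W')\le\nu(W)-2$. The number of children is $d+1\le q^{2/3}$, since $4(d+1)\le(d+2)^2$.

By induction there are at most $q^{\nu(W)/3}$ leaves below $W$. Every required triple appears as a leaf. The depth is at most $m$, and each node is processed by Gaussian elimination. $\square$

*Proof (Proof of Theorem 3).* Let $T$ be a branch-decomposition of width at most $k$. For $X\subseteq E$, put
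$$F(X)=\operatorname{span}(A|X)\cap\big(b-\operatorname{span}(A|(E-X))\big).$$
This set is empty or a translate of $S(A,X)$.

The three edges at an internal vertex $v$ partition $E$ into sets $X_1,X_2,X_3$. Let $\mathcal B(v)$ consist of the triples $(y_1,y_2,y_3)$ of non-negative integer vectors such that

- (a) $y_1+y_2+y_3=b$,
- (b) $y_i\in F(X_i)$ for each $i$, and
- (c) if $X_i=\{e\}$, then $y_i$ is an integer multiple of column $e$.

We regard $y_i$ as attached to the edge from $v$ towards $X_i$. By Lemma 1, $|\mathcal B(v)|\le q^{k-1}$, and $\mathcal B(v)$ can be listed in the allowed time. Triples at adjacent vertices *agree* if the vectors they attach to their common edge have sum $b$. A *selection* is a choice of one triple at each internal vertex such that adjacent triples agree.

A non-negative integer solution $x$ gives a selection, with $y_i=(A|X_i)(x|X_i)$. Conversely, given a selection, let $x_e\ge 0$ be the multiplier in (c). If $|X_i|\ge2$, then, by agreement and (a), $y_i$ is the sum of the vectors that the next vertex attaches to its other two edges. By induction on $|X_i|$ we get $y_i=(A|X_i)(x|X_i)$, and hence $Ax=b$.

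To optimize over selections, root $T$ at an internal vertex and work upwards. The *value* of a triple at $v$ is a sum over the children of $v$. A leaf $e$ contributes $c_ex_e$. An internal child contributes the largest value of an agreeing triple at that child; if there is none, the triple at $v$ is discarded. At each vertex we group the triples by the vector attached to the edge towards the root, and we maximize over each group just once. The triples at the root form a single group, whose maximum is the optimal value. This takes at most $\sum_v|\mathcal B(v)|\le nq^{k-1}$ maximizations, and an optimal solution is found by backtracking.

We obtain a formulation by the standard method of Martin, Rardin, and Campbell [13]; see also Kolman and Koutecký [11]. Give each triple a non-negative weight, with total weight one at each internal vertex. For each edge $vv'$ between internal vertices and each vector $y$, require the triples at $v$ that attach $y$ to this edge to have the same total weight as the triples at $v'$ that attach $b-y$.

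The support of a feasible weighting contains a selection, which we find by moving outwards from the root. By repeatedly subtracting the largest possible multiple of such a selection, we write the weighting as a convex combination of selections. Averaging the multipliers in (c) therefore maps the feasible weightings onto $P(A,b)$. The formulation has one inequality for each triple. $\square$

## 4 Local Functions and Non-negative Rank

Fix integers $\kappa\ge24$ and $d\ge1$. Let $\Omega$ be a non-empty set of triples $t=(x^1,x^2,x^3)$ of non-negative vectors in $\mathbf Z^\kappa$ satisfying
$$x^1+x^2+x^3=d\mathbf 1.$$
There are $q^\kappa$ such triples in all. A function on $\Omega$ is *local* if it is a sum of terms, each depending on at most 24 entries of just one of $x^1,x^2,x^3$. The aim of this section is the following result.

**Theorem 6.** *There is a non-negative matrix $K$, with columns indexed by $\Omega$ and with every row a local function, such that*
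$$\operatorname{rank}_+K\ge|\Omega|/(\kappa d)^{C_1},$$
*where $C_1$ is an absolute constant.*

Each row of $K$ compares a hash value of $t$ with a target. The entry is one if they are equal, and zero if they differ in certain small ways. We show that these zeros force any positive submatrix to meet the equalities sparsely. The use of a low-degree polynomial to imitate a congruence condition is borrowed from [12].

### Hashing a Triple

Let $L=2^\ell$ be the least power of two exceeding $d$, and let $N=\kappa\ell$. Since $L\le 2d$ and $\ell\le d$, we have $NL\le2\kappa d^2$. Write $\mathbf Z_L$ for the integers modulo $L$. For $s=(j-1)\ell+r$, where $1\le j\le\kappa$ and $1\le r\le\ell$, define
$$\chi_s(t)=2^{\ell-r}(x^1_j,x^2_j,x^3_j)\in\mathbf Z_L^3 .$$
The sequence $\chi_1(t),\dots,\chi_N(t)$ reveals $t$ one binary place at a time, and it determines $t$ because $L>d$.

We call $(1,1,0)$, $(1,0,1)$, and $(0,1,1)$ the *patterns*.

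**Lemma 2.** *Let $t,t'\in\Omega$ satisfy $\chi_{s'}(t)=\chi_{s'}(t')$ for all $s'<s$. Then $\chi_s(t')-\chi_s(t)$ is either zero or $(L/2)\delta$ for a pattern $\delta$.*

*Proof.* The function $2\chi_s$ is either zero or $\chi_{s-1}$, so each entry of the difference is $0$ or $L/2$. The entries sum to zero in $\mathbf Z_L$, since $x^1+x^2+x^3$ is constant on $\Omega$. $\square$

Let $G=\mathbf Z_L^4$. For $\omega\in\mathbf Z_L^3$ and $\alpha\in G$, let $[\omega,\alpha]$ be the $3\times4$ *integer* matrix with entries in $\{0,\dots,L-1\}$ that is congruent to $\omega\alpha^\top$ modulo $L$. For $a=(a_1,\dots,a_N)\in G^N$, define
$$h_a(t)=\sum_{s=1}^N[\chi_s(t),a_s],$$
where the sum is taken over the integers. The following properties are immediate.

- (H1) The entries of $h_a(t)$ lie in $\{0,\dots,NL-1\}$.
- (H2) Each entry in row $i$ is a sum of functions of single entries of $x^i$.
- (H3) Modulo $L$, the sum of the three rows does not depend on $t\in\Omega$.

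A *test* is a pair $(a,g)$ with $a\in G^N$ and $g\in h_a(\Omega)$. It *matches* $t$ if $h_a(t)=g$. Let $\Phi$ be the set of tests. Each triple is matched by exactly $|G|^N$ tests and, by (H1),
$$|\Phi|\le|G|^N(NL)^{12}.$$

### The Matrix

Let $Y_1$ consist of the three non-zero vectors of $\mathbf Z_2^4$ supported on the first two coordinates, and let $Y_2$ consist of the three supported on the last two. For a pattern $\delta$, put $Y(\delta)=Y_1$ if $\delta_1=1$, and $Y(\delta)=Y_2$ otherwise. Using indicator functions on $\mathbf Z_2^4$, define
$$\varphi_1=1-1_{Y_1},\qquad\varphi_2=-1_{Y_2},\qquad\varphi_3=1_{Y_1+Y_2}.$$

**Lemma 3.** *If $u^1+u^2+u^3=0$ in $\mathbf Z_2^4$, then $\sum_i\varphi_i(u^i)\ge0$. The sum is one at $(0,0,0)$. It is zero at $(\delta_1\eta,\delta_2\eta,\delta_3\eta)$ for every pattern $\delta$ and every $\eta\in Y(\delta)$.*

*Proof.* The first two terms have a negative sum only if $u^1\in Y_1$ and $u^2\in Y_2$. That sum is then $-1$, and the third term is $1$. The other assertions hold because $\{0\}$, $Y_1$, $Y_2$, and $Y_1+Y_2$ are pairwise disjoint. $\square$

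By interpolation, there are real polynomials $p_1,p_2,p_3$ in four variables, of degree at most six in each variable, such that
$$p_i(\xi)=\varphi_i(\xi\bmod2)\quad\text{for all }\xi\in\{-3,\dots,3\}^4.$$
They have total degree at most 24 and do not depend on $\kappa$ or $d$. Hence there is an absolute constant $\gamma$ such that $|p_i|\le\gamma N^{24}$ on $[-2N,2N]^4$. For $z\in\mathbf Z^4$, put
$$\Pi(z)=\sum_{j=1}^4\ \prod_{r=-3}^{3}(z_j-rL/2)^2 .$$
This is a non-negative integer, and it vanishes exactly when $2z/L\in\{-3,\dots,3\}^4$.

We now define the $\Phi\times\Omega$ matrix $K$. Given a test $(a,g)$ and a triple $t$, let $\Delta=h_a(t)-g$, with rows $\Delta^1,\Delta^2,\Delta^3$, and set
$$K((a,g),t)=\sum_{i=1}^3\Big(p_i(2\Delta^i/L)+3\gamma N^{24}\,\Pi(\Delta^i)\Big).$$

**Lemma 4.** *The matrix $K$ has the following properties.*

- (i) *Every row is local.*
- (ii) *Every entry lies between $0$ and $\gamma'(NL)^{38}$, for an absolute constant $\gamma'$.*
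- (iii) *If $\Delta=0$, then the entry is one.*
- (iv) *Suppose that the entries of $\Delta$ have absolute value less than $2L$, and that there are a pattern $\delta$ and a vector $\eta\in Y(\delta)$ with $\Delta^i\equiv(L/2)\delta_i\eta\pmod L$ for each $i$. Then the entry is zero.*

*Proof.* The $i$th summand is a polynomial of degree at most 24 in $\Delta^i$. Expanding it by means of (H2) gives (i).

By (H1), $2\Delta^i/L\in[-2N,2N]^4$ and $\Pi(\Delta^i)\le4(3NL)^{14}$. This gives the upper bound in (ii). If some $\Pi(\Delta^i)$ is non-zero, then the entry is at least $-3\gamma N^{24}+3\gamma N^{24}=0$.

Otherwise each $\xi^i=2\Delta^i/L$ lies in $\{-3,\dots,3\}^4$, and the entry equals $\sum_i\varphi_i(\xi^i\bmod2)$. Since $g\in h_a(\Omega)$, property (H3) gives $\xi^1+\xi^2+\xi^3\equiv0\pmod2$. The hypotheses of (iii) and (iv) both place us in this case, so Lemma 3 proves the remaining assertions. $\square$

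### Positive Submatrices

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The spectral norm is submultiplicative, and it is monotone in the entries of a non-negative matrix. For a symmetric non-negative matrix it is at most the largest row sum.

The next lemma is the main step. Its proof passes from a test to a triple through states that hold a prefix of the triple and a suffix of the test. This device comes from cut-and-paste and direct-sum arguments in information complexity [3, 4], a method that Braverman and Moitra [5] applied to extended formulations. Our states also carry a partial sum of the hash.

**Lemma 5.** *Suppose that $K$ is positive on $\Phi'\times\Omega'$, where $\Phi'\subseteq\Phi$ and $\Omega'\subseteq\Omega$. Let $D$ be the $(0,1)$-matrix on $\Phi'\times\Omega'$ that records which tests match which triples. Then $\|D\|^2\le|G|^N$.*

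*Proof.* By a *match* we mean a pair $\pi=((a,g),t)\in\Phi'\times\Omega'$ with $h_a(t)=g$. We may assume that $D\ne0$ and that $D$ has no zero row or column. For a match $\pi$ and $0\le s\le N$, define
$$\sigma_s(\pi)=\Big(\chi_1(t),\dots,\chi_s(t);\ \ a_{s+1},\dots,a_N;\ \ \sum_{r>s}[\chi_r(t),a_r]\Big),$$
and let $\Sigma_s$ be the set of all states $\sigma_s(\pi)$. We identify $\Sigma_0$ with $\Phi'$ and $\Sigma_N$ with $\Omega'$.

For $1\le s\le N$, form a bipartite graph by joining $\sigma_{s-1}(\pi)$ to $\sigma_s(\pi)$ for every match $\pi$. Let $D_s$ be its $(0,1)$ adjacency matrix, with rows $\Sigma_{s-1}$ and columns $\Sigma_s$. Every match gives a path through these graphs, so $D\le D_1D_2\cdots D_N$ entrywise. It suffices to prove that every row sum of $D_s^\top D_s$ is at most $|G|$.

Fix $s$ and a state
$$\sigma=(\omega_1,\dots,\omega_{s-1},\omega;\ a_{s+1},\dots,a_N;\ \tau)\in\Sigma_s .$$
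The row sum at $\sigma$ counts the walks of length two from $\sigma$ in the $s$th graph. Every neighbour of $\sigma$ has the form
$$\rho(\alpha)=(\omega_1,\dots,\omega_{s-1};\ \alpha,a_{s+1},\dots,a_N;\ \tau+[\omega,\alpha])$$
with $\alpha\in G$. Let $U$ be the set of those $\alpha$ for which $\rho(\alpha)$ is a neighbour of $\sigma$. For $\alpha\in U$, every neighbour of $\rho(\alpha)$ has the form
$$\sigma(\alpha,\omega')=(\omega_1,\dots,\omega_{s-1},\omega';\ a_{s+1},\dots,a_N;\ \tau+[\omega,\alpha]-[\omega',\alpha]).$$
By Lemma 2, either $\omega'=\omega$ or $\omega'=\omega+(L/2)\delta$ for a pattern $\delta$. Let $V_\delta$ be the set of $\alpha\in U$ for which $\sigma(\alpha,\omega+(L/2)\delta)$ is a neighbour of $\rho(\alpha)$. The number of walks is then
$$|U|+\sum_\delta|V_\delta|,$$
where the sum is over the three patterns.

**Claim.** *If $\alpha\in V_\delta$ and $\beta\in U$, then $(\beta-\alpha)\bmod 2$ is not in $Y(\delta)$.*

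Put $\omega'=\omega+(L/2)\delta$. Choose a match whose $s$th state is $\sigma(\alpha,\omega')$, and let $t'\in\Omega'$ be its triple. Choose a match whose $(s-1)$st state is $\rho(\beta)$, and let $(a^*,g^*)\in\Phi'$ be its test. Then $a^*_s=\beta$, and $a^*_r=a_r$ for $r>s$. With $\theta=\sum_{r<s}[\omega_r,a^*_r]$, the two states tell us that
$$\begin{aligned}
g^*&=\theta+\tau+[\omega,\beta],\\
h_{a^*}(t')&=\theta+[\omega',\beta]+\tau+[\omega,\alpha]-[\omega',\alpha].
\end{aligned}$$
Hence
$$\Delta=h_{a^*}(t')-g^*=[\omega',\beta]-[\omega,\beta]-[\omega',\alpha]+[\omega,\alpha].$$
The entries of this matrix have absolute value less than $2L$, and
$$\Delta\equiv(\omega'-\omega)(\beta-\alpha)^\top=(L/2)\,\delta\,(\beta-\alpha)^\top\pmod L .$$
If $(\beta-\alpha)\bmod2$ were in $Y(\delta)$, then Lemma 4(iv) would give $K((a^*,g^*),t')=0$. Since $K$ is positive on $\Phi'\times\Omega'$, the claim follows.

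Now fix $\delta$. Partition $\mathbf Z_L$ into the pairs $\{0,1\},\{2,3\},\dots$. Use this partition in the two coordinates that support $Y(\delta)$, and use singletons in the other two. This partitions $G$ into cells of size four, and any two distinct members of a cell differ, modulo 2, by a vector of $Y(\delta)$.

By the claim, if one member of a cell lies in $V_\delta$, then the other three lie outside $U$. Since $V_\delta\subseteq U$, it follows that $3|V_\delta|\le|G|-|U|$. Summing over the three patterns gives $|U|+\sum_\delta|V_\delta|\le|G|$, as required. $\square$

*Proof (Proof of Theorem 6).* Write $K=\sum_{j=1}^Ru_jv_j^\top$, where the vectors $u_j$ and $v_j$ are non-negative and $R=\operatorname{rank}_+K$. The matrix $K$ is positive on the support of each $u_jv_j^\top$, so Lemma 5 applies to that support.

Sum the entries of $K$ over all matching pairs. There are $|G|^N|\Omega|$ of these entries, and each is one by Lemma 4(iii). Lemma 5 gives
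$$|G|^N|\Omega|\ \le\ |G|^{N/2}\sum_{j=1}^R\|u_j\|\,\|v_j\|.$$
By non-negativity and Lemma 4(ii),
$$\sum_{j=1}^R\|u_j\|^2\|v_j\|^2\ \le\sum_{\phi\in\Phi,\ t\in\Omega}K(\phi,t)^2\ \le\ |G|^N(NL)^{12}\,|\Omega|\,\gamma'^2(NL)^{76}.$$
Squaring the first inequality and applying the Cauchy–Schwarz inequality, we obtain
$$|\Omega|\le R\,\gamma'^2(NL)^{88}.$$
Since $NL\le2\kappa d^2$, the theorem follows. $\square$

## 5 The Main Result

We now build a $d$-system of branch-width $\kappa+O(1)$ on whose solutions every local function is linear. Let $\Omega$ be the set of all $q^\kappa$ triples.

For each $i\in\{1,2,3\}$ we take vectors $x^i$ and $\bar x^i$ of $\kappa$ variables each. We also take a variable $w^i_{I,u}$ for each 24-element set $I\subseteq\{1,\dots,\kappa\}$ and each $u\in\{0,\dots,d\}^I$. The equations are:

- (1) $x^1+x^2+x^3=d\mathbf 1$;
- (2) $x^i+\bar x^i=d\mathbf 1$, for each $i$;
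- (3) $\sum_uw^i_{I,u}=1$, for each $i$ and $I$;
- (4) $\sum_uw^i_{I,u}\,u+\bar x^i|I=d\mathbf 1$, for each $i$ and $I$.

This is a $d$-system $(A_0,b_0)$ with entries at most $d$. It has
$$n_0=6\kappa+3\binom{\kappa}{24}(d+1)^{24}$$
variables, and fewer equations than variables.

Its non-negative integer solutions correspond bijectively to the triples $t\in\Omega$. In the solution $z(t)$, the variable $w^i_{I,u}$ is one if $x^i|I=u$, and is zero otherwise. Any function of $x^i|I$, including a constant, is therefore a linear combination of these variables. So every local function of $t$ is a linear function of $z(t)$, with no constant term.

**Lemma 6.** *The branch-width of $M(A_0)$ is at most $\kappa+26$.*

*Proof.* Let $E_i$ be the set of columns with superscript $i$. For fixed $i$ and $I$, call the columns $w^i_{I,u}$ a *group*. They are supported on the 25 rows (3) and (4) that belong to $(i,I)$. Order $E_i$ by listing $x^i$ and $\bar x^i$ first, and then the groups one after another.

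Let $X$ be an initial segment of $E_i$, and consider the vectors $z\in\ker A_0$ whose $x^i$-part is zero. They form a subspace of codimension at most $\kappa$ in $\ker A_0$. For such a vector, the homogeneous form of (2) gives $\bar x^i=0$. The homogeneous forms of (3) and (4) then show that each whole group in $E_i$ contributes zero to $A_0z$. Since $X$ splits at most one group, $(A_0|X)(z|X)$ is supported on a fixed set of at most 25 rows. Hence $\dim S(A_0,X)\le\kappa+25$.

For each $i$, form a rooted binary tree by starting with the first column of $E_i$ and joining on the others one at a time, in order. Attach the three roots to a new vertex. Every edge of this branch-decomposition cuts off a single column or an initial segment of some $E_i$, so the width is at most $\kappa+26$. $\square$

To obtain the factor $n$ we take a product of pyramids, as in [7].

*Proof (Proof of Theorem 2).* Note that $q\le3d^2\le(kd)^2$. If $k\le50$, take the single equation $x_1+\dots+x_n=1$. Its branch-width is at most two, and the $n\times n$ identity is a slack matrix. So its extension complexity is at least $n\ge nq^k/(kd)^{100}$.

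Suppose now that $k\ge51$, and put $\kappa=k-27$. Then $n_0+1\le(kd)^{C_2}$ for an absolute constant $C_2$, and we may assume that $n\ge n_0+1$. Let $A_1=[A_0,b_0]$. By Lemma 6, its branch-width is at most $k$. The non-negative integer solutions of $A_1z=b_0$ are the vectors $(z(t),0)$, for $t\in\Omega$, and the single further vector $o=(0,1)$.

Let $K$ be the matrix of Theorem 6. For each row $\phi$ of $K$ there is a linear function $f_\phi$ with $f_\phi(z(t),0)=K(\phi,t)$ and $f_\phi(o)=0$. In particular, $f_\phi$ is non-negative on $P(A_1,b_0)$.

Let $(A,b)$ consist of $J=\lfloor n/(n_0+1)\rfloor$ disjoint copies of $(A_1,b_0)$, padded to $n$ variables with equations of the form $x_e=1$. This system has at most $n$ equations, and its branch-width is at most $k$.

We form a slack matrix of $P(A,b)$. Row $(j,\phi)$ is the function $f_\phi$ applied to the $j$th copy. Column $(j,t)$ is the solution that equals $(z(t),0)$ in the $j$th copy and $o$ in every other copy. The resulting matrix is block diagonal, with $J$ blocks equal to $K$. Each rank-one term in a non-negative decomposition is supported within one block. By Theorems 5 and 6,
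$$\operatorname{xc}(P(A,b))\ \ge\ J\operatorname{rank}_+K\ \ge\ \frac{n}{2(kd)^{C_2}}\cdot\frac{q^{k-27}}{(kd)^{C_1}}\ \ge\ \frac{nq^k}{(kd)^{C_1+C_2+55}}.$$
Any $C\ge\max(100,\ C_1+C_2+55)$ will do. $\square$

We have made no attempt to optimize $C$.

## 6 Dynamic Programs and Path-Width

Theorem 4 rests on the known conversion of monotone computations into extended formulations; see [13] and Hrubeš and Yehudayoff [10]. We include the argument in a form that counts only the maximizations.

*Proof (Proof of Theorem 4).* The first assertion was proved in Section 3, since the triples discarded there do not depend on $c$.

Let $P=P(A,b)$ come from Theorem 2, and let $g_1,\dots,g_r$ be a max-plus program for it with $\mu$ maximizations. We define a polyhedral cone $Q$ in the variables $(c,z_1,\dots,z_r)$. If $g_j$ is given as a linear function, impose $z_j=g_j(c)$. If $g_j=g_{j'}+g_{j''}$, impose $z_j=z_{j'}+z_{j''}$. If $g_j=\max(g_{j'},g_{j''})$, impose $z_j\ge z_{j'}$ and $z_j\ge z_{j''}$.

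By induction, $z_j\ge g_j(c)$ on $Q$. So, for each $x\in P$, the linear function $z_r-c^\top x$ is non-negative on $Q$. By the Farkas Lemma, it agrees on $Q$ with a combination of the $2\mu$ slacks, with coefficients $v_i(x)\ge0$. Evaluating at the point $(c,g_1(c),\dots,g_r(c))$ of $Q$, whose slacks we denote by $u_i(c)$, gives
$$\max_{y\in P}c^\top y-c^\top x=\sum_{i=1}^{2\mu}u_i(c)\,v_i(x).$$
Let $c$ range over the facet normals of $P$ and $x$ over its vertices. Theorem 5 then gives $\operatorname{xc}(P)\le2\mu$. $\square$

The base $q$ arises at the vertex where the three branches of our construction meet. If one branch is removed, then the base drops to $d+1$. This gives an unconditional counterpart, for formulations, of the path-width bounds in [9].

**Corollary 1.** *There is an absolute constant $C$ such that, for $k\ge2$, $d\ge1$, and $n\ge(kd)^C$, the largest value of $\operatorname{xc}(P(A,b))$ over $d$-systems with $n$ variables and path-width at most $k$ lies between $n(d+1)^k/(kd)^C$ and $n(d+1)^k$.*

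*Proof.* An ordering of the columns gives a branch-decomposition in which the three parts at each internal vertex are an initial segment $X$, a single column, and a final segment. A point of $F(X)$ is determined by a fixed set of at most $k-1$ of its entries. So a triple has at most $(d+1)^{k-1}$ choices for its first vector and at most $d+1$ for its second, and these determine the third. The formulation of Section 3 now gives the upper bound.

For the lower bound, delete all variables with superscript 3 from the system of Section 5, together with their equations (2), (3), and (4). The solutions now correspond to the set $\Omega$ of the $(d+1)^\kappa$ triples with $x^3=0$, and local functions on $\Omega$ are still linear in the solution. List $E_1$ in order, followed by $E_2$ in reverse order. The proof of Lemma 6 shows that the path-width is at most $\kappa+26$. Theorem 6 applies to this $\Omega$, and the proof of Theorem 2 goes through with $d+1$ in place of $q$. $\square$

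## References

1. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, *Extension complexity of the correlation polytope*, Oper. Res. Lett. **47** (2019), 47–51.
2. J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.
3. B. Barak, M. Braverman, X. Chen, and A. Rao, *How to compress interactive communication*, SIAM J. Comput. **42** (2013), 1327–1363.
4. Z. Bar-Yossef, T.S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci. **68** (2004), 702–732.
5. M. Braverman and A. Moitra, *An information complexity approach to extended formulations*, in: Proc. 45th STOC (2013), 161–170.
6. W.H. Cunningham and J. Geelen, *On integer programming and the branch-width of the constraint matrix*, in: Proc. 12th IPCO, Lecture Notes in Comput. Sci. **4513** (2007), 158–166.
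7. Y. Faenza, G. Muñoz, and S. Pokutta, *New limits of treewidth-based tractability in optimization*, Math. Program. **191** (2022), 559–594.
8. S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM **62** (2015), Article 17.
9. F.V. Fomin, F. Panolan, M.S. Ramanujan, and S. Saurabh, *On the optimality of pseudo-polynomial algorithms for integer programming*, Math. Program. **198** (2023), 561–593.
10. P. Hrubeš and A. Yehudayoff, *Shadows of Newton polytopes*, in: Proc. 36th Computational Complexity Conference (2021), Article 9.
11. P. Kolman and M. Koutecký, *Extended formulation for CSP that is compact for instances of bounded treewidth*, Electron. J. Combin. **22** (2015), Paper 4.30.
12. M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc. **375** (2022), 4209–4250.
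13. R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), 127–138.
14. N. Robertson and P.D. Seymour, *Graph Minors. X. Obstructions to tree-decomposition*, J. Combin. Theory, Ser. B **52** (1991), 153–190.
15. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.
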